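# EXISTENCE OF UNBIASED DENSITY ESTIMATORS WHICH ARE THEMSELVES DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction.

Let $X_1,\dots,X_n$ be independent observations whose density $f$ belongs to a known class $\mathcal F$ of densities on a set $\Omega\subset R^d$. We call an estimator of $f$ *proper* if it is a probability density for every sample, and we ask when a proper estimator with fixed $n$ can be exactly unbiased.

For convex classes of finite dimension we give a complete answer. A non-negative unbiased estimator exists for some $n$ if and only if the class has a mean value property. In that case a proper unbiased estimator exists with **two** observations, while one observation is enough only for weighted histograms. The estimators can be chosen to attain the Cramér–Rao bound asymptotically, at almost every point and every interior density of the class. For example, the mixtures of finitely many known translates of the normal density have such an estimator if and only if the centres are in convex position.

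Two observations are also enough for some nonparametric classes. These include the densities solving a second order elliptic equation with smooth coefficients, such as the harmonic densities, and the normal mixtures with an arbitrary mixing distribution on a known ellipsoid. For general convex classes the least sample size can be any positive integer, or may not exist.

Precisely, an estimator is a jointly measurable function $S(x;y_1,\dots,y_n)$, evaluated at $y_j=X_j$. It is *unbiased on* $\mathcal F$ if, for every $f\in\mathcal F$,

$$\int S(x;y_1,\dots,y_n)\prod_{j=1}^n f(y_j)\,dy=f(x)\qquad\text{for almost all }x. \tag{1.1}$$

If $S$ is also proper, a point drawn from $S$ has exactly the unknown density $f$, although it almost surely differs from every observation.

Rosenblatt [13] showed that no non-negative estimator is unbiased for all continuous densities. Yamato [16] asked whether a smaller class could have one. He proved that a convolution estimator whose kernel is a probability density is biased at every density. He also exhibited a kernel, taking negative values, which is unbiased for a band-limited density. We take up his question for estimators of arbitrary form.

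Bickel and Lehmann [2] developed unbiased estimation in convex families and recovered Rosenblatt's theorem. Liu and Brown [11] excluded informative unbiased estimators in singular problems. The classical positive results, such as those of Kolmogorov [10] and Ghurye and Olkin [5], use a complete sufficient statistic. Seheult and Quesenberry [15] expressed the existence problem in terms of unbiased estimators of the distribution. To our knowledge, no criterion in terms of the densities themselves has been given for the classes treated here. Our construction uses their lack of completeness, since it is built on an unbiased estimator of zero.

The correction of Glad, Hjort and Ushakov [7] makes an estimator proper, but does not preserve its mean. Rychlik [14] removed the bias of kernel estimators by a random sample size, and Jacob and Thiery [9] studied the sign of estimators obtained by such devices. Bi et al. [1] bounded the bias which a generator must accept when it may not copy its data.

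Section 2 characterizes the convex classes, of any dimension, having a non-negative unbiased estimator which is bounded for each $x$. Section 3 gives the construction from two observations. Sections 4 and 5 treat finite dimension and efficiency. Section 6 treats infinite dimension, with a necessary and sufficient condition for analytic classes under a compactness assumption. Section 7 treats arbitrary classes and continuous estimators on a compact set. We do not obtain a criterion for proper estimators covering every convex class, and our variance statements are pointwise, not integrated.

## 2. Non-negative estimators.

We write $u=u_+-u_-$ and $\|u\|=\int|u|$. The letter $C$ denotes constants which may change from line to line. Null sets of samples are ignored, since an estimator may be replaced there by a fixed density. By averaging over permutations we may take estimators to be symmetric in the sample.

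The first lemma is the polarization argument of Halmos [8] and of Bickel and Lehmann [2].

LEMMA 1. *Let $\mathcal F$ be convex, let $S\ge0$ be symmetric and unbiased on $\mathcal F$, and let $f_1,\dots,f_k\in\mathcal F$. Outside one null set of $x$, all linear combinations $u_1,\dots,u_n$ of $f_1,\dots,f_k$ satisfy*

$$\int S(x;y)\prod_{i=1}^n u_i(y_i)\,dy=\frac1n\sum_{i=1}^n u_i(x)\prod_{j\ne i}\int u_j . \tag{2.1}$$

PROOF. Applying (1.1) to $k^{-1}\sum f_j$ shows that the integrals converge absolutely for almost all $x$. Let $u=\sum t_jf_j$ with rational $t_j\ge0$. By convexity, outside one null set,

$$\int S(x;y)\prod_i u(y_i)\,dy=u(x)\Big(\int u\Big)^{n-1}.$$

Both sides are polynomials in $t$, so they agree for all real $t$. The two sides of (2.1) are symmetric multilinear forms, and we have shown that they agree on the diagonal. ∎

LEMMA 2. *Let $V$ be a subspace of $L^1(\Omega)$, let $T$ map $V$ linearly into the measurable functions, and let $c\ge 0$ be finite and measurable. Suppose that $Tu\ge-c\int u_-$ almost everywhere for each $u\in V$. Then there is a measurable $R$ with $0\le R(x,y)\le c(x)$ such that $Tu=\int R(\cdot,y)u(y)\,dy$ almost everywhere for each $u\in V$.*

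PROOF. Replacing $u$ by $-u$ gives $Tu\le c\int u_+$. Hence $Tu=0$ where $c=0$. Consider the functions $\psi(x,y)=\sum_i1_{E_i}(x)u_i(y)$, where $u_i\in V$ and the $E_i$ are finitely many disjoint subsets of $\{c>0\}$ of finite measure. The linear functional

$$\Lambda(\psi)=\sum_i\int_{E_i}Tu_i/c$$

satisfies $\Lambda(\psi)\le\iint\psi_+$, and in particular is well defined. By the Hahn–Banach theorem it extends to $L^1(\{c>0\}\times\Omega)$ with the same bound. The extension is integration against a function $r$ with $0\le r\le1$. Put $R(x,y)=c(x)r(x,y)$. ∎

THEOREM 1. *For a convex class $\mathcal F$ with linear span $V$, the following are equivalent.*

(i) *For some $n$ there is an unbiased estimator with $0\le S(x;y)\le M(x)$, where $M$ is finite and measurable.*

(ii) *There is a finite measurable function $c$ such that $u\ge-c\int u_-$ almost everywhere for each $u\in V$.*

(iii) *There is an unbiased estimator $n^{-1}\sum_jK(x,X_j)$ with $0\le K(x,y)\le c(x)$, where $c$ is finite and measurable.*

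PROOF. Lemma 2 gives (ii)⇒(iii), and (iii)⇒(i) is clear. Assume (i), and fix $f\in\mathcal F$ and a non-zero $u\in V$. Put $t=\int u_-$ and $v=u+2tf$. Then

$$\int v=\int u_++t>0,\qquad \|v\|\le3\int v,\qquad \int v_-\le t.$$

Since $\prod_iv(y_i)\ge-\sum_iv_-(y_i)\prod_{j\ne i}|v(y_j)|$, formula (2.1) gives $v(x)\ge-n3^{n-1}M(x)t$. As $f\le M$, we obtain (ii) with $c=(n3^{n-1}+2)M$. ∎

Thus, under the boundedness in (i), a non-linear estimator is never needed to obtain non-negativity on a convex class. It is needed to obtain total mass one, as we show next.

## 3. One and two observations.

LEMMA 3. *Let $T$ be the integral operator of a kernel $K\ge0$ with $\int K(x,y)\,dx=1$. Let $g$ be a density, and let $r_1,r_2,\dots$ be uniformly bounded and orthogonal in $L^2(g\,dx)$. Then $\|T(gr_k)\|\to0$.*

PROOF. By Bessel's inequality and approximation, $\int\psi r_kg\to0$ for every $\psi\in L^1(g\,dx)$. Taking $\psi=K(x,\cdot)$ gives $T(gr_k)\to0$ almost everywhere. The sequence is dominated by a multiple of $Tg$. ∎

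The next theorem is the familiar description of the invariant densities of a Markov operator with a kernel (see Foguel [4]). We include a proof.

THEOREM 2. *A class has a proper unbiased estimator with $n=1$ if and only if its members are mixtures of a fixed finite or countable family of densities $g_j$ carried by disjoint sets $B_j$.*

PROOF. For such a class, take $S(x;y)=g_j(x)$ when $y\in B_j$.

Conversely, let $T$ be the operator with kernel $S$, and let $W=\{u\in L^1:Tu=u\}$. If $u\in W$, then $T|u|\ge|u|$, and both sides have the same integral. So $W$ is a closed vector lattice. By separability it contains a density $g$ outside whose support all its members vanish.

The sets $B\subset\{g>0\}$ with $g1_B\in W$ form a $\sigma$-field $\mathcal G$. For $u\in W$ and real $t$, the functions $\min\{g,j(u-tg)_+\}$ converge to $g1_{\{u>tg\}}$. Hence $u/g$ is $\mathcal G$-measurable. If $g\,dx$ had a non-atomic part $B$ on $\mathcal G$, there would be orthogonal $\mathcal G$-measurable functions $r_k$ with $|r_k|=1_B$. Then $T(gr_k)=gr_k$, contrary to Lemma 3. So $\mathcal G$ is atomic, and we take its atoms as the $B_j$. ∎

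With two observations, we first correct a fine histogram so that it becomes unbiased. The correction disturbs the total mass slightly, and the second observation restores it.

THEOREM 3. *Let $V$ be a linear space of integrable functions. Suppose that $\Omega$ is, up to a null set, a countable union of measurable sets $A_j$, and that $g>0$ is integrable on each $A_j$. Suppose further that there are constants $C_j$ with the following property. For every $\varepsilon\in(0,1)$, the set $A_j$ splits into countably many measurable cells $B$ such that*

$$\frac{u(x)}{g(x)}\ge(1-\varepsilon)\frac{u(z)}{g(z)}-\varepsilon C_j\int u_-\qquad(x,z\in B,\ u\in V). \tag{3.1}$$

*Then there is a proper estimator $S(x;y,z)$, bounded for each $x$, which is unbiased for all densities in $V$.*

PROOF. We may take the $A_j$ disjoint. Choose $\varepsilon_j\le1/4$ so small that the function $c$, equal to $\varepsilon_jC_jg$ on $A_j$, has integral at most $1/4$. Split $A_j$ with $\varepsilon=\varepsilon_j$, discard the null cells, and put $g_B=g1_B/\int_Bg$. Integrating (3.1) against $g_B(z)\,dz$ gives

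$$u(x)-(1-\varepsilon_j)g_B(x)\int_Bu\ \ge\ -c(x)\int u_-\qquad(x\in B\subset A_j).$$

Apply Lemma 2 to the left side, and define

$$K(x,y)=(1-\varepsilon_j)g_B(x)1_B(y)+R(x,y)\qquad(x\in B\subset A_j).$$

Then $K\ge0$ and $\int K(\cdot,y)u(y)\,dy=u$ for $u\in V$. The mass $m(y)=\int K(x,y)\,dx$ lies in $[3/4,5/4]$. By Tonelli's theorem, $\int mf=1$ for every density $f\in V$. Now put

$$S(x;y,z)=\frac{1+m(y)-m(z)}{2}\,\frac{K(x,y)}{m(y)}+\frac{1+m(z)-m(y)}{2}\,\frac{K(x,z)}{m(z)}. \tag{3.2}$$

This is a convex combination of two densities in $x$, so it is proper. Integrating the first term against $f(z)\,dz$ gives $K(x,y)/2$, whose expectation is $f(x)/2$. The second term contributes the same amount. Finally, $\{1+m(y)-m(z)\}/m(y)$ lies in $[2/3,4/3]$, so that

$$\tfrac14g_B(x)\{1_B(y)+1_B(z)\}\le S(x;y,z)\le\tfrac43\{g_B(x)+c(x)\}\qquad(x\in B). \tag{3.3}$$

This gives the boundedness. ∎

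For $n>2$, the average of (3.2) over all pairs of observations is proper and unbiased, with variance $O(1/n)$ at each $x$.

COROLLARY 1. *Let $\Omega$ be open. The conclusion of Theorem 3 holds if almost every point is the centre of a ball $A\subset\Omega$ on which, for some constant $C$,*

$$|u(x)-u(z)|\le C|x-z|\Big(u(z)+C\int u_-\Big)\qquad(x,z\in A,\ u\in V). \tag{3.4}$$

PROOF. Countably many of the balls cover almost all of $\Omega$. The last factor in (3.4) is necessarily non-negative. Hence (3.1) holds with $g=1$ on cells of diameter at most $\varepsilon/C$. ∎

## 4. Classes of finite dimension.

Let $\mathcal F$ be convex, and suppose that its span $V$ has a basis $f_1,\dots,f_k\in\mathcal F$. Put $F=(f_1,\dots,f_k)^\top$ and $g=f_1+\dots+f_k$. Every member of $V$ is taken in its version $a^\top F$, $a\in R^k$. We remove from $\Omega$ the set where $g=0$.

THEOREM 4. *For such a class the following are equivalent.*

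(i) *For some $n$ there is a non-negative unbiased estimator.*

(ii) *There is a proper unbiased estimator with $n=2$.*

(iii) *For almost every $x$ there is a function $\kappa_x\ge0$ such that $u(x)=\int\kappa_x(y)u(y)\,dy$ for all $u\in V$.*

*If the non-zero members of $V$ vanish only on null sets, these are also equivalent to*

(iv) *For almost every $x$, all densities in $V$ are positive at $x$.*

No boundedness is assumed in (i). Condition (iv) concerns all densities in $V$, including those outside $\mathcal F$. The cones in the proof are a form of the convex cores of Csiszár and Matúš [3].

PROOF. For a subspace $E$ of $R^k$, let $\mathcal C_E$ be the convex cone of the vectors $\int\kappa F$, where $\kappa\ge0$ is bounded and vanishes outside $\{F\in E\}$. A linear form $a$ on $E$ is non-negative on $\mathcal C_E$ exactly when $a(F)\ge0$ almost everywhere on $\{F\in E\}$. By the separation theorem, a vector $v\in E$ is interior to $\mathcal C_E$, relative to $E$, if $a(v)>0$ for every non-zero form of this kind.

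Taking $E=R^k$, we see that $\kappa_x$ exists at every $x$ where all densities in $V$ are positive. In particular, (iv) implies (iii). Conversely, suppose that $\kappa_x$ exists and that $f\in V$ is positive almost everywhere. Since $g(x)>0$, the function $\kappa_x$ is not null, and so $f(x)>0$. This proves the last assertion.

(i)⇒(iii). Take $x$ outside the null set of Lemma 1. By the above, we need only consider the case where $f(x)\le0$ for some density $f\in V$. Putting every $u_i=f$ in (2.1) shows that $f(x)=0$. Putting $u_1=u$ and $u_2=\dots=u_n=f$ then gives (iii), with

$$\kappa_x(y)=n\int S(x;y,y_2,\dots,y_n)\prod_{j\ge2}f(y_j)\,dy_2\cdots dy_n .$$

(iii)⇒(ii). Let $E_x$ be the smallest subspace which contains $F(y)$ for almost all $y$ with $\kappa_x(y)>0$. Then $F(x)=\int\kappa_xF$ belongs to $E_x$. If a non-zero form $a$ on $E_x$ is non-negative on $\mathcal C_{E_x}$, the minimality of $E_x$ gives $a(F(x))>0$. Thus $F(x)$ is interior to $\mathcal C_{E_x}$.

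Only countably many subspaces occur as $E_x$. Indeed, let $E_x$ have dimension $r$. By minimality and Fubini's theorem, the points $(y_1,\dots,y_r)$ for which $F(y_1),\dots,F(y_r)$ is a basis of $E_x$ form a set of positive measure. These sets are disjoint for distinct subspaces.

The interior of each $\mathcal C_E$ is covered by countably many cones, each spanned by a basis of $E$ lying in $\mathcal C_E$. So almost all of $\Omega$ is covered by countably many measurable sets $A$, on each of which

$$F(x)=g(x)\sum_{i=1}^r\lambda_i(x)\int\kappa_iF .$$

Here the $\lambda_i\ge0$ are measurable, and $0\le\kappa_i\le C$ with $C$ depending on $A$. We normalize the $\kappa_i$ by $\int\kappa_ig=1$. Adding the coordinates then gives $\sum_i\lambda_i=1$.

Split $A$ into cells according to which $\lambda_i$ vanish and, for the others, according to the integer parts of $\log\lambda_i/\log(1-\varepsilon)$. For $x,z$ in one cell, the numbers $\lambda_i(x)-(1-\varepsilon)\lambda_i(z)$ are non-negative and have sum $\varepsilon$. Hence

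$$\frac{u(x)}{g(x)}-(1-\varepsilon)\frac{u(z)}{g(z)}=\sum_i\{\lambda_i(x)-(1-\varepsilon)\lambda_i(z)\}\int\kappa_iu\ \ge\ -\varepsilon C\int u_- ,$$

and Theorem 3 applies. The implication (ii)⇒(i) is trivial. ∎

Let $\phi$ be the standard normal density on $R^d$. For $\Theta\subset R^d$, let $\mathcal N_\Theta$ be the class of mixtures $\int\phi(x-\theta)\,dG(\theta)$ with $G$ carried by $\Theta$.

COROLLARY 2. *Let $\Theta$ be finite, with at least two points. If every point of $\Theta$ is a vertex of its convex hull, then the least sample size for a proper unbiased estimator on $\mathcal N_\Theta$ is two. Otherwise there is no non-negative unbiased estimator for any sample size.*

PROOF. The members of $V$ are the analytic functions $\phi(x)\sum_\theta a_\theta e^{\theta\cdot x}$. Suppose that such a function is non-negative. Letting $x\to\infty$ in a direction which exposes a vertex $\theta$ shows that $a_\theta\ge0$. So (iv) holds when all points are vertices. Theorem 2 excludes $n=1$, because it would force the ratio of two components to take only countably many values almost everywhere.

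Otherwise some $\theta_0\in\Theta$ is a convex combination $\sum\lambda_i\theta_i$ of other points. For any $b\in R^d$, the non-zero function

$$\phi(x)\Big\{\sum_i\lambda_ie^{\theta_i\cdot(x-b)}-e^{\theta_0\cdot(x-b)}\Big\}$$

belongs to $V$, is non-negative by convexity, and vanishes at $b$. Thus (iv) fails. ∎

On the line, therefore, two components can be estimated properly without bias, but three cannot.

Theorem 4 also explains the negative values in Yamato's example. His kernel is unbiased for all densities whose characteristic function vanishes outside $[-1,1]$. Let $h(x)$ be proportional to $\{\sin(x/4)/x\}^2$. The densities proportional to $h(x)\{1-\cos((x-b)/2)\}$, $b\in R^1$, belong to this class and span a space of dimension three. They violate (iv). So this class has no non-negative unbiased estimator, of any form or sample size.

## 5. Asymptotic efficiency.

The estimator (3.2) may have a large variance, since its cells may be small. We now show that in finite dimension this loss can be removed asymptotically. We keep the notation of section 4.

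For $p\in V$ with $\delta g\le p$ for some $\delta>0$, put

$$I(p)=\int\frac{FF^\top}{p},\qquad K_p(x,y)=\frac{F(x)^\top I(p)^{-1}F(y)}{p(y)} .$$

Clearly $\int K_p(x,y)u(y)\,dy=u(x)$ for $u\in V$. Moreover $\int K_p(x,y)\,dx=1$, because $p=a^\top F$ gives $I(p)a=\int F$. For a density $f\in V$ with $f\ge\delta g$, put

$$v(x,f)=Var_f\,K_f(x,X_1)=F(x)^\top I(f)^{-1}F(x)-f(x)^2 .$$

The Cramér–Rao inequality, applied in the direction $\{K_f(x,\cdot)-f(x)\}f$, bounds the variance of an unbiased estimator of $f(x)$ from below by $v(x,f)/n$.

THEOREM 5. *Suppose that (i)–(iii) of Theorem 4 hold. Then there are proper estimators $S_n$, $n\ge2$, unbiased for all densities in $V$, such that*

$$\lim_{n\to\infty}n\,Var_f\,S_n(x)=v(x,f)\qquad\text{for almost all }x$$

*at every density $f\in V$ satisfying $f\ge\delta g$ for some $\delta>0$.*

PROOF. We use the efficient signed kernel whenever the sum accumulated so far is large enough to absorb its negative values. For small $n$ we simply use the estimator $S$ of (3.2).

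*Construction.* Group the observations into $N=[n/2]$ pairs $Z_1,\dots,Z_N$, and put $\ell=[N^{2/3}]$. Enumerate the cells of $S$ as $B_1,B_2,\dots$. Let $D=D_N$ be a union of finitely many initial cells, increasing to almost all of $\Omega$. By (3.3) we can let it increase so slowly that, for large $N$, we have $S\le g\log N$ on $D$ and $\int_Bg\ge1/\log N$ for each cell $B\subset D$.

Let $\tilde p=\ell^{-1}\sum_{i\le\ell}K_g(\cdot,X_i)$. Put $p=\tilde p$ if $g/\log N\le\tilde p\le g\log N$ almost everywhere, and $p=g$ otherwise. For a pair $Z=(y,z)$ define

$$\bar K(x)=\tfrac12\{K_p(x,y)+K_p(x,z)\},\qquad \eta=\int_{\Omega\setminus D}\{\bar K(x)-S(x;Z)\}\,dx,$$

$$T(x;Z)=\begin{cases}\bar K(x)+\eta\,g_{B_1}(x),&x\in D,\\ S(x;Z),&x\notin D.\end{cases}$$

Then $\int T\,dx=1$, and for fixed $p$ the estimator $T$ is unbiased. Since $I(p)\ge I(g)/\log N$, we have $|T|\le Hg$ on $D$, where $H=C\log^2N$.

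Put $W_0=0$. If $i>\ell$ and $W_{i-1}\ge Hg$ almost everywhere on $D$, let $W_i=W_{i-1}+T(\cdot;Z_i)$. Otherwise let $W_i=W_{i-1}+S(\cdot;Z_i)$. Finally put $S_n=W_N/N$.

Every $W_i$ is non-negative almost everywhere and has integral $i$. So $S_n$ is proper after a change on a null set. The choice at step $i$ depends only on the earlier pairs. Hence $W_i(x)-if(x)$ is a martingale for almost all $x$, and $S_n$ is unbiased.

*Variance.* Fix $f\ge\delta g$. Outside an event of probability $O(N^{-1/6})$ the following three statements hold.

(a) $|\tilde p-f|\le N^{-1/4}g$. This follows from Chebyshev's inequality for the bounded coefficients of $K_g$. It implies that $p=\tilde p$ for large $N$ and that $p/f\to1$ uniformly.

(b) Each cell $B\subset D$ contains at least $\ell\delta\int_Bg$ of the first $2\ell$ observations. This follows from Chebyshev's inequality, since there are at most $k\log N$ cells. By (3.3) it implies $W_\ell\ge\ell\delta g/4$ on $D$.

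(c) For all $t\le N$, we have $|\sum_{\ell<i\le t}\{T(\cdot;Z_i)-f\}|\le CN^{3/5}g$ on $D$. Indeed, on $D$ the summands are combinations of $f_1,\dots,f_k$ and $g_{B_1}$. Given $p$, their coefficients are independent over $i$, centred and $O(\log^2N)$. So Kolmogorov's inequality applies.

Since $N^{3/5}+H=o(\ell)$, statements (b) and (c) show by induction that $T$ is used at every step $i>\ell$. For fixed $x\in D$ the increments of $W_i(x)$ are $O(\log^2N)$. Orthogonality of martingale increments therefore gives

$$N\,Var_f\,S_n(x)=E\{T(x;Z_N)-f(x)\}^2+o(1).$$

On the event (a), $K_p(x,\cdot)\to K_f(x,\cdot)$ uniformly, and

$$|\eta|\le C\int_{\Omega\setminus D}g+\int_{\Omega\setminus D}S(x;Z_N)\,dx .$$

The last integral lies in $[0,1]$ and has mean $\int_{\Omega\setminus D}f\to0$. Thus $E\eta^2\to0$, and $N\,Var_f\,S_n(x)\to v(x,f)/2$. Since $n/N\to2$, the result follows. ∎

## 6. Classes of infinite dimension.

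In Theorems 6 and 7 the set $\Omega$ is open and connected.

THEOREM 6. *Let $L=\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i+b_0$ have smooth coefficients on $\Omega$, with $(a_{ij})$ positive definite at each point. The class of all $C^2$ densities satisfying $Lf=0$ has a proper unbiased estimator with $n=2$, which is bounded for each $x$.*

PROOF. Let $V$ be the space of integrable solutions, and suppose that it contains a density $f_0$. Around any point choose small concentric balls $A\subset A'\subset A''$, each having a small enough radius compared with the next. We use three estimates from Gilbarg and Trudinger [6], with constants independent of the solution $u$:

- $\sup_{A''}u_-\le C\int_\Omega u_-$ (Theorem 9.20);
- $\sup_{A'}u\le C\inf_{A'}u$ if $u\ge0$ on $A''$ (Harnack's inequality, Theorem 8.20);
- $\sup_A|\nabla u|\le C\sup_{A'}|u|$ (Theorem 6.2).

By Harnack's inequality and connectedness, $f_0>0$ on $\Omega$. By the first estimate, $w=u+C(\int u_-)f_0$ is a non-negative solution on $A''$ for a suitable $C$. The other two give $|w(x)-w(z)|\le C|x-z|\,w(z)$ for $x,z\in A$. Since $f_0$ and its gradient are bounded on $A$, inequality (3.4) follows. ∎

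In particular, the harmonic densities on a domain have a proper unbiased estimator. For a bounded domain and $d\ge2$ they form a class of infinite dimension.

COROLLARY 3. *Let $\Theta=\{\theta:(\theta-a)^\top Q(\theta-a)=1\}$, with $Q$ positive definite. Then $\mathcal N_\Theta$ has a proper unbiased estimator with $n=2$.*

PROOF. For $f\in\mathcal N_\Theta$, the function $u=f/\phi$ is a mixture of the functions $e^{\theta\cdot x}$, $\theta\in\Theta$. It therefore satisfies $(\nabla-a)^\top Q(\nabla-a)u=u$. Thus $f$ solves an equation of the kind in Theorem 6. ∎

Here the mixing distribution is completely unknown on $\Theta$. By Corollary 2, adding the single centre $a$ to $\Theta$ excludes every non-negative unbiased estimator.

We next extend criterion (iv) of Theorem 4. If a proper estimator is unbiased on a convex class, both sides of (2.1) are continuous in $L^1$. The estimator is then unbiased for all densities in the closed span, so it is natural to consider closed spaces. We call a closed subspace $V$ of $L^1(\Omega)$ *tight* if every sequence in $V$ with $\|u_j\|\le1$ and $\int u_j\to1$ has a subsequence converging in $L^1$. The limit is then a density.

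THEOREM 7. *Let $V$ be a tight closed subspace of $L^1(\Omega)$ which consists of real analytic functions and contains a density. For the class $\mathcal F$ of all densities in $V$, the following are equivalent.*

(i) *For some $n$ there is a non-negative unbiased estimator.*

(ii) *There is a proper unbiased estimator with $n=2$.*

(iii) *The set $Z=\{x:f(x)=0\text{ for some }f\in\mathcal F\}$ is null.*

PROOF. By the closed graph theorem, on each closed ball $A\subset\Omega$,

$$\sup_A(|u|+|\nabla u|)\le C\|u\|\qquad(u\in V). \tag{6.1}$$

Together with tightness, this shows that $Z$ is closed in $\Omega$.

(i)⇒(iii). Take a countable dense subset of $\mathcal F$. Let $x$ be a point where (1.1) holds for all its members and where one of them is positive. Almost every point is of this kind. At such a point $S(x;\cdot)$ is not null. By (6.1) and Fatou's lemma, $f(x)\ge E_fS(x)$ for every $f\in\mathcal F$. The right side is positive, because $f>0$ almost everywhere. Hence $x\notin Z$.

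(iii)⇒(ii). Let $A$ be a closed ball in $\Omega\setminus Z$. We claim that, for some $C$,

$$\|u\|\le C\Big(u(z)+C\int u_-\Big)\qquad(z\in A,\ u\in V). \tag{6.2}$$

Otherwise there are $u_j\in V$ and $z_j\in A$ with $\|u_j\|=1$ and $u_j(z_j)+j\int(u_j)_-<1/j$. By (6.1) the values $u_j(z_j)$ are bounded, so $\int u_j\to1$. A subsequence then converges to a density $f$, uniformly on $A$, and $f$ has a zero in $A$. This contradiction proves (6.2). Now (6.1) and (6.2) give (3.4), and Corollary 1 applies.

The implication (ii)⇒(i) is trivial. ∎

For example, take the integrable harmonic functions on a ball, and adjoin finitely many integrable analytic functions. A bounded sequence in this space has a locally uniformly convergent subsequence. Its integrals converge to the integral of the limit by the mean value property, so Scheffé's lemma gives tightness. If the adjoined function is $|x|^2$, the space contains every $|x-b|^2$, and (iii) fails.

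Convexity and compactness alone do not make two observations sufficient.

THEOREM 8. *For each integer $N\ge2$ there is a convex class, compact in $L^1$, for which the least sample size of a proper unbiased estimator is $N$. There is also such a class which has a non-negative unbiased estimator with $n=1$, but no proper unbiased estimator for any $n$.*

PROOF. Let $r_k$ be the Rademacher functions on $(0,1)$, extended by zero. Put $I_k^+=(2k-1,2k)$ and $I_k^-=(2k,2k+1)$ for $k\ge1$. Let $\delta=1/(2N^2)$, $w_k=\delta2^{-k}$ and $c_k=(N-\frac32)w_k$. For $\theta\in[-1,1]^{\mathbb N}$ define

$$f_\theta=1-\delta+\sum_kc_k\theta_kr_k\ \text{ on }(0,1),\qquad f_\theta=\tfrac12w_k(1\pm\theta_k)\ \text{ on }I_k^\pm .$$

These densities form a compact convex class.

Suppose that $S$ is symmetric, proper and unbiased. Integrate its last $n-1$ arguments against $f_0$, and let $T$ be the operator with the resulting kernel. Put

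$$e_k=\tfrac12w_k(1_{I_k^+}-1_{I_k^-})+c_kr_k .$$

By (2.1), $Te_k=e_k/n$. Since $T$ is a contraction of $L^1$, Lemma 3 gives

$$(w_k+c_k)/n\le w_k+o(c_k)\qquad(k\to\infty). \tag{6.3}$$

Hence $n\ge N-\frac12$, that is, $n\ge N$.

Now take $N$ observations, and let $J$ be the largest $k$ for which one of them falls in $I_k^+\cup I_k^-$. The probability $p_k$ that $J=k$ does not depend on $\theta$, and

$$p_k\ge Nw_k(1-\delta)^{N-1}\ge w_k+c_k .$$

Given $J=k$, let $s=\pm1$ indicate the interval containing the first such observation. Its conditional mean is $\theta_k$. Take as estimate

$$\frac{w_k}{p_k}1_{I_k^s}+\frac{c_k}{p_k}\,s\,r_k+\Big(1-\frac{w_k}{p_k}\Big)1_{(0,1)} ,$$

and take $1_{(0,1)}$ if all observations lie in $(0,1)$. This estimator is proper and has mean $f_\theta$.

For the second assertion use $\delta=1/4$ and $c_k=kw_k$, so that $\sum c_k=1/2$. Then (6.3) is impossible for every $n$. A non-negative unbiased kernel is given by $K(x,y)=1_{I_k^\pm}(y)$ for $x\in I_k^\pm$, and by

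$$K(x,y)=\tfrac14+\sum_k\sum_{s=\pm1}k\{1+s\,r_k(x)\}1_{I_k^s}(y)\qquad\text{for }x\in(0,1).\quad∎$$

## 7. Classes which are not convex.

Let $\Omega$ be the closure of a bounded open set. Let $Q(x;y_1,\dots,y_r)$ be an estimator which is continuous on $\Omega^{r+1}$, with no restriction on its sign or mass. Let $\mathcal U$ be the set of all densities for which $Q$ is unbiased, taken in their continuous versions.

THEOREM 9. (i) *There is a finite partition of $\Omega$ such that each member of $\mathcal U$ is determined by the probabilities of its cells.*

(ii) *For some $n$ there is a continuous, strictly positive, proper estimator unbiased on $\mathcal U$ if and only if no member of $\mathcal U$ has a zero.*

The first step in the proof of (ii) follows the idea of Pólya's theorem on positive forms [12].

PROOF. (i) Choose the partition so that $Q$ changes by at most $\omega<1/(r|\Omega|)$ when one $y_i$ moves within a cell. Let $f,f'\in\mathcal U$ give the same probability to each cell. Replacing $f$ by $f'$ in (1.1), one factor at a time, gives $|f(x)-f'(x)|\le r\omega\|f-f'\|$. Integration shows that $f=f'$.

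(ii) Necessity follows from (1.1). For sufficiency, let $\psi_j$ be a dense sequence in the unit ball of $C(\Omega)$. For a probability measure $P$ on $\Omega$, put $\Phi_P(x)=\int Q(x;y)\,dP^r(y)$ and

$$q(P)=\sum_j2^{-j}\Big(\int\psi_j\,dP-\int\psi_j\Phi_P\,dx\Big)^2 .$$

Then $q\ge0$, and $q(P)=0$ exactly when $P$ has a density in $\mathcal U$. Also $q(P)$ is the expectation of a continuous function of $2r$ observations.

The pairs $(x,P)$ with $\Phi_P(x)\le0$ form a compact set, for the weak topology on $P$, and $q>0$ on this set. Hence there are $\Lambda,c>0$ with $\Phi_P(x)+\Lambda q(P)\ge2c$ for all $x$ and $P$. Let $Q_s(x;Y)$ be the U-statistic for this functional, based on a block $Y$ of $s$ observations. It differs by $O(1/s)$, uniformly, from the value of the functional at the empirical measure. So $Q_s\ge c$ for large $s$, and $Q_s$ is unbiased on $\mathcal U$.

It remains to fix the mass $m(Y)=\int Q_s(x;Y)\,dx$. This function is continuous and positive. It has mean one under the law $\mu$ of a block, for every $f\in\mathcal U$. Put $m_t=1-t+tm$. Choose $0=t_0<\dots<t_h=1$ so that each ratio $\rho=m_{t_{i+1}}/m_{t_i}$ lies in $[3/4,5/4]$.

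Given independent blocks $Y,Y'$ with law $m_{t_i}\mu$, keep $Y$ with probability $\{1+\rho(Y)-\rho(Y')\}/2$, and keep $Y'$ otherwise. As in (3.2), the block kept has law $m_{t_{i+1}}\mu$. Starting from $2^h$ blocks, we obtain in $h$ rounds one block $Y^*$ with law $m\mu$. The density $Q_s(\cdot;Y^*)/m(Y^*)$ has expectation $f$. Its conditional expectation given the sample is the required estimator. ∎

Part (i) shows that a continuous estimator on a compact set can be unbiased only on a class with finitely many parameters. The estimators for the infinite-dimensional classes of section 6 therefore cannot extend continuously to such a set.

As an example of (ii), take $\Omega=[0,2\pi]$, a known $\rho\in(0,1)$, and

$$Q(x;y_1,y_2)=\frac{1+2\cos(x-y_1)}{2\pi}+\cos(y_1-y_2)-\frac{\rho^2}{4}.$$

Integrating (1.1) over $x$ forces $|\int e^{iy}f(y)\,dy|=\rho/2$. Hence $\mathcal U$ is the family $\{1+\rho\cos(x-\theta)\}/(2\pi)$ with $\theta$ unknown, and this family has a proper unbiased estimator. The span of the family contains every $1-\cos(x-b)$. By Theorem 4, its convex hull has no non-negative unbiased estimator.
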